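# Preferred Deals under Arbitrary Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

A preferred deal lets an advertiser choose impressions ahead of other buyers, in return for a fixed price and a minimum purchase. Under arbitrary correlation, a sequence of such deals may earn only an $O(1/n)$ fraction of the welfare of $n$ buyers, but the known example needs an enormous range of values. We ask what deals can earn when values lie in $[1,H]$. For buyers without constraints, we show that the worst-case fraction is exactly
$$1-\Big(1-\frac1n\Big)\max_{K=1,2,\dots}\Big(1-\frac1K\Big)\Big(1-H^{-1/K}\Big),$$
and we attain it in deterministic polynomial time. Assuming the Unique Games Conjecture, its limit as $n\to\infty$ is also, for every $H>1$, the threshold beyond which approximating the best deals is NP-hard. With budgets and downward-closed convex constraints, the worst-case fraction of constraint-aware welfare over all $n$ is $(1+o(1))\ln\ln H/\ln H$. For the same buyers and $m$ impressions with unrestricted values, it is $(1+o(1))\ln\ln m/\ln m$.

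## 1 Introduction

Publishers of display advertising sell part of their inventory through *preferred deals*. Such a contract fixes a price per impression and a minimum volume, and it gives the advertiser a place in a priority list. Each advertiser sees the impressions declined by those ahead of her and keeps the ones she likes best. The volume commitment allows the publisher to charge for the full value of what she keeps. The difficulty is that she may keep an impression that is worth far more to someone further down the list.

Mirrokni and Nazerzadeh [2017] formalized the design of these deals. They gave constant-factor approximations for values that are independent or share an additive common component, and they showed that exact optimization is NP-hard under arbitrary correlation. Deng *et al.* [2019] introduced budgets and convex constraints. They also showed that, under arbitrary correlation, deals may earn only an $O(1/n)$ fraction of the welfare of $n$ buyers.

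In that example, both the range of values and the number of impressions are doubly exponential in $n$. It therefore says little about a publisher whose bids differ by a factor of a hundred or a thousand and follow no particular correlation model. It also leaves open whether the *best deals*, as opposed to the welfare, can be approximated. In this paper we ask how much deals can guarantee given only the range of the bids, and whether an efficient algorithm can do better against the best deals. All of our results allow arbitrary correlation.

For unconstrained buyers, we determine the worst-case ratio of revenue to welfare for every $n$ and every range $[1,H]$. We do the same when values may also be zero (Theorem 2). An optimal algorithm gives the buyers independent random thresholds, serves them in decreasing order of threshold, and leaves the remainder to one random buyer. It can be derandomized (Theorem 1). Table 1 shows that its guarantees are substantial even for wide ranges. Under the Unique Games Conjecture, improving their large-$n$ limits by any constant is NP-hard, even against the best deals (Theorem 5).

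| $H$ | $2$ | $10$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|---|---|
| Exact ratio, values in $[1,H]$ | 0.854 | 0.643 | 0.477 | 0.383 | 0.325 |
| Exact ratio, values in $\{0\}\cup[1,H]$ | 0.667 | 0.490 | 0.378 | 0.308 | 0.265 |
| Common-threshold bound $1/(1+\ln H)$ | 0.591 | 0.303 | 0.178 | 0.126 | 0.098 |

Table 1: Guaranteed fraction of welfare for any number of unconstrained buyers, rounded to three places.

We then show that budgets and downward-closed convex constraints cost nothing to first order. With or without them, the worst-case ratio over all $n$ is $(1+o(1))\ln\ln H/\ln H$ (Corollary 1). For $m$ impressions with unrestricted values, it is $(1+o(1))\ln\ln m/\ln m$ (Theorem 4). Downward closure cannot be dropped: for general convex constraints, the ratio is $1/n$ for every $H>1$ (Proposition 1).

**Related Work** Our hard instances refine the layered example of Deng *et al.* [2019, Theorem 3], and our count of well-allocated impressions adapts theirs. We optimize the layers and add a digraph that specifies which buyers interfere with each other.

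The natural baseline for our algorithms is a random threshold common to all buyers. A standard argument, familiar from online search [El-Yaniv *et al.*, 2001], gives the last row of Table 1. A common random price similarly gives an $O(\log m)$-approximation to welfare in combinatorial auctions. Dobzinski [2016] improves on this with item-specific prices, which a deal cannot express. Chakraborty *et al.* [2009] draw a separate uniform price for each buyer, to maximize revenue without volume commitments. When the seller collects only the threshold, Penumatsa and Udwani [2026] approximate the best sequential pricing within $1-1/e$ under arbitrary correlation. Theorem 5 shows that deals behave very differently.

Without constraints, a sequence of deals is a stopping rule with a chosen order and thresholds fixed in advance. Order selection with independent values is studied by Peng and Tang [2022; 2026], who also generate the order from independent random times. Correlated values in a given order are studied by Hill and Kertz [1983], Immorlica *et al.* [2020], and Correa *et al.* [2026]. For two buyers, our algorithm is the random-threshold strategy for guessing the larger of two numbers [Cover, 1987]. The main step in extending it optimally to $n$ buyers is Lemma 3. Our analysis with constraints combines the utility-plus-payment accounting of Feldman *et al.* [2015] with the device of deleting one randomly ranked participant [Devanur *et al.*, 2013].

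## 2 Preliminaries

We use the model of Deng *et al.* [2019], grouping copies of an impression into a *type*. There are $n$ buyers and a finite set $\mathcal I$ of types. Type $k$ has a divisible supply $s_k>0$, and buyer $i$ values it at $v_i(k)\ge0$ per unit. The table of values is arbitrary. An instance *with $m$ impressions* has $m$ types of unit supply. In computational statements, the values and supplies are listed as rational numbers.

A bundle is a vector $x\in\mathbb R_{\ge0}^{\mathcal I}$, with size $|x|=\sum_kx(k)$ and value $v_i\cdot x$. Buyer $i$ has quasi-linear utility and a hard budget $B_i\in(0,\infty]$. Her bundle must lie in a closed convex set $\mathcal P_i$ containing $0$. The publisher knows all these data.

**Definition 1** (Constraints). *Buyer $i$ is* unconstrained *if $B_i=\infty$ and $\mathcal P_i$ contains every bundle. The set $\mathcal P_i$ is* downward closed *if $x\in\mathcal P_i$ and $0\le y\le x$ imply $y\in\mathcal P_i$.*

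For example, caps on total volume and nonnegatively weighted caps on parts of the inventory are downward closed.

**Definition 2** (Cherry-picking). *Given a remaining supply $r$ and a feasible size $\mu$, the bundle $\mathsf{CP}_i(r,\mu)$ maximizes $v_i\cdot x$ subject to $x\in\mathcal P_i$, $x\le r$, and $|x|=\mu$. Ties are broken by an arbitrary fixed measurable rule known to the publisher.*

An unconstrained buyer who takes any amount of a type therefore exhausts every type that she values strictly more. In particular, if $\mu$ is the remaining supply of the types she values at $t$ or more, she takes exactly those types.

**Definition 3** (Preferred Deal). *A buyer who accepts a deal $\langle p,\mu\rangle$ buys $\mathsf{CP}_i(r,\mu')$ at price $p$ per unit, where $\mu'$ maximizes her utility among feasible and affordable sizes $\mu'\ge\mu$. She may reject the deal. When indifferent, she accepts and buys the smallest optimal amount.*

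The publisher orders the buyers and offers each at most one deal on the supply left by her predecessors. Let $\mathsf{OPT}$ be the supremum of the resulting revenue.

**Definition 4** (Constraint-aware Welfare). *$\mathsf{CAW}$ is the maximum of $\sum_iv_i\cdot x_i$ subject to $\sum_ix_i\le s$ and, for every $i$, $x_i\in\mathcal P_i$ and $v_i\cdot x_i\le B_i$. We denote a maximizer by $x^*$.*

For unconstrained buyers, $\mathsf{CAW}$ is the ordinary welfare $\sum_ks_k\max_iv_i(k)$. The following lemma is essentially that of Deng *et al.* [2019, Lemma 1].

**Lemma 1.** *If $x=\mathsf{CP}_i(r,\mu)$ with $\mu>0$, then the deal with minimum $\mu$ and price $\min\{B_i,v_i\cdot x\}/\mu$ makes buyer $i$ purchase $x$. No deal collects more than $\min\{B_i,v_i\cdot x\}$ for $x$. Moreover, $\mathsf{OPT}\le\mathsf{CAW}$.*

*Proof.* Buying $x$ is affordable and gives nonnegative utility. If the price is $B_i/\mu$, no larger bundle is affordable. Otherwise, a larger bundle can be scaled down to size $\mu$, so its average value is at most the price. The second claim holds because the buyer can reject. For the third, scale each purchased bundle down until its value is within the budget. $\square$

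We call the deal in Lemma 1 *selling the amount $\mu$* to buyer $i$. Selling the amount $0$ means offering no deal.

## 3 Descending-Threshold Framework

By Lemma 1, the publisher need only choose an order and the amounts. Our algorithms draw a threshold for each buyer independently, give higher priority to higher thresholds, and let each threshold determine the amount sold. Intuitively, a buyer can then be preempted only by someone who has passed a stricter test.

### 3.1 Thresholds for Unconstrained Buyers

Let $V$ be the finite set of values in the instance. For $0\le w<v$, put $c(w,v)=v/(v-w)$. A *chain* with $K$ steps is a sequence $w_0<\dots<w_K$ in $V$, and its *cost* is $C=\sum_{\ell=1}^Kc(w_{\ell-1},w_\ell)$. Define
$$\delta(V)=\max\frac{K-1}{C},$$
where the maximum is over chains with $K\ge1$. If $|V|=1$, put $\delta(V)=0$. Next, define $F$ on $V$ in increasing order by
$$F(v)=\max\Big(\{0\}\cup\{F(w)+1-\delta(V)\,c(w,v):w\in V,\ w<v\}\Big).$$
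Dynamic programming finds the cheapest chain with each number of steps, so both $\delta(V)$ and $F$ are computable in polynomial time.

**Lemma 2.** *The function $F$ is nondecreasing and takes values in $[0,1]$. For all $w\le v$ in $V$,*
$$(v-w)\big(1-F(v)+F(w)\big)\le\delta(V)\,v.\tag{1}$$

*Proof.* Monotonicity holds because $c(w,v)$ is nonincreasing in $v$. Unrolling the recursion shows that $F(v)$ is the maximum of $K-\delta(V)C$ over chains ending at $v$, including the chain with no steps. This is at most $1$ by the definition of $\delta(V)$. For $w<v$, inequality (1) rearranges $F(v)\ge F(w)+1-\delta(V)c(w,v)$. For $w=v$, it is trivial. $\square$

> **Algorithm 1: Descending thresholds**
>
> 1. Choose a buyer $z$ uniformly at random.
> 2. For each $i\ne z$, draw $U_i$ independently and uniformly from $(0,1]$.
> 3. In decreasing order of $U_i$, sell to buyer $i$ all that remains of the types $k$ with $F(v_i(k))\ge U_i$.
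> 4. Sell everything left to $z$.

Since $F$ is nondecreasing, each bundle in step 3 is the one that the buyer cherry-picks.

### 3.2 Thresholds for Constrained Buyers

With constraints, we treat the threshold as a shadow price. It determines the amount sold but is not the price charged. Fix $H\ge1$ and $\lambda>1$, and let
$$\kappa=\frac1{\lambda+\ln\lambda+\ln H},\qquad\theta=\kappa(\lambda-1),\qquad f(t)=\kappa\min\{\lambda,1/t\}\,\mathbf 1\{0<t\le H\}.$$
An atom of mass $\theta$ at $0$ and the density $f$ form a probability distribution, because $\int f=\kappa(1+\ln(\lambda H))=1-\theta$.

> **Algorithm 2: Descending shadow prices**
>
> 1. Draw $t_1,\dots,t_n$ independently from this distribution.
> 2. Process the buyers in decreasing order of $t_i$, breaking ties by index.
> 3. When buyer $i$ faces supply $r$, maximize $\min\{B_i,v_i\cdot y\}-t_i|y|$ over $y\in\mathcal P_i$ with $y\le r$. Sell her the amount $\mu_i$, the smallest size of a maximizer.

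Each step is a convex program for a single buyer. No welfare-maximizing allocation is needed.

## 4 Approximation Guarantee

We first analyze Algorithm 1 and construct matching instances. We then turn to budgets and constraints.

### 4.1 Unconstrained Buyers

**Theorem 1.** *For $n$ unconstrained buyers with value set $V$, the expected revenue of Algorithm 1 is at least*
$$\Big(1-\big(1-\tfrac1n\big)\delta(V)\Big)\mathsf{CAW}.$$
*Deals with at least this revenue can be computed in deterministic polynomial time.*

The guarantee holds separately for each type. Fix a type, write its values as $v_1,\dots,v_n$, and number the buyers so that $v_1$ is largest. Let $q_i=F(v_i)$. Say that $i\ne z$ *claims* the type if $U_i\le q_i$. The *winner* is the claimant with the largest $U_i$, or $z$ if there is no claimant.

**Lemma 3.** *There are $\beta_2,\dots,\beta_n\ge0$ with sum $1-1/n$ such that $\Pr[i\text{ wins}]\le(1-q_1+q_i)\beta_i$ for every $i\ge2$.*

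*Proof.* Let $g_j(u)=1-(q_j-u)^+$. This is the probability that a buyer $j\ne z$ is not a claimant with $U_j>u$. Fix $i\ge2$, and put
$$d=1-q_1,\qquad\Phi_i(u)=\prod_{h\notin\{1,i\}}g_h(u).$$
For $u\le q_i$, we have $g_1(u)=d+u$. Conditioning on whether $z$ is $i$, $1$, or some other buyer $j$ gives
$$n\Pr[i\text{ wins}]=d\,\Phi_i(0)+\int_0^{q_i}\Phi_i(u)\,du+\int_0^{q_i}(d+u)\sum_{j\notin\{1,i\}}\ \prod_{h\notin\{1,i,j\}}g_h(u)\,du.$$
If $u<q_j$, then $g_j'(u)=1$. If $u>q_j$, then $g_j'(u)=0$ and $g_j(u)=1$. Hence, except at finitely many points, the sum in the last integral equals
$$\Phi_i'(u)+\Phi_i(u)\sum_{j\notin\{1,i\}}\mathbf 1\{u>q_j\}.$$
Since $\Phi_i+(d+u)\Phi_i'$ is the derivative of $(d+u)\Phi_i$, we obtain
$$\begin{aligned}
n\Pr[i\text{ wins}]&=(d+q_i)\Phi_i(q_i)+\sum_{j\notin\{1,i\}}\int_0^{q_i}\mathbf 1\{u>q_j\}(d+u)\Phi_i(u)\,du\\
&\le(d+q_i)\sum_{j\ge2}e_{ij},
\end{aligned}$$
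where
$$e_{ii}=\Phi_i(q_i),\qquad e_{ij}=\int_0^1\mathbf 1\{q_j<u<q_i\}\Phi_i(u)\,du\quad(j\ne i).$$

Set $\beta_i=\frac1n\sum_{j\ge2}e_{ij}$. It suffices to show that $\sum_{i\ge2}e_{ij}=1$ for each $j\ge2$. Let $\Psi=\prod_{h\ge2}g_h$. Then $\Psi(1)=1$ and $\Psi(q_j)=e_{jj}$. Also, $\Psi'(u)=\sum_{i\ge2}\mathbf 1\{u<q_i\}\Phi_i(u)$ almost everywhere. Therefore
$$1=\Psi(q_j)+\int_{q_j}^1\Psi'(u)\,du=\sum_{i\ge2}e_{ij}.\qquad\square$$

*Proof of Theorem 1.* By Lemma 3 and (1), the expected loss on one unit of the type is
$$\sum_{i\ge2}(v_1-v_i)\Pr[i\text{ wins}]\le\sum_{i\ge2}(v_1-v_i)\big(1-F(v_1)+F(v_i)\big)\beta_i\le\big(1-\tfrac1n\big)\delta(V)\,v_1.$$
By Lemma 1, revenue equals the value allocated. Summing over types proves the bound.

We derandomize by conditional expectations. The values of $F$ cut $(0,1]$ into at most $|V|+1$ half-open intervals. The deals depend only on $z$, the interval containing each $U_i$, and the order within each interval. Given the intervals, these orders are uniformly random. Fix $z$, then the intervals one buyer at a time, and then the priority list one position at a time from the top. At each step, make a choice that maximizes the conditional expected revenue.

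While the intervals are being fixed, the $U_i$ remain independent and uniform on intervals. Each winning probability is then a product of probabilities or an integral of a piecewise polynomial of degree less than $n$. Once the intervals are fixed, the claimants of each type are known. The winner is the first claimant already placed. If there is none, it is a uniformly random claimant from the highest interval containing one, or $z$ if nobody claims. Thus every conditional expectation can be computed exactly in polynomial time. $\square$

### 4.2 The Exact Ratio

For $H>1$, define
$$\Delta(H)=\max_{K\ge1}\Big(1-\frac1K\Big)\Big(1-H^{-1/K}\Big),\qquad\Delta_0(H)=\max_{K\ge1}\Big(\frac1K+\frac1{1-H^{-1/K}}\Big)^{-1},$$
where $K$ is an integer. Both maxima exist because the terms are nonnegative and tend to $0$.

**Theorem 2.** *Let $n\ge1$ and $H>1$. Over instances with $n$ unconstrained buyers and values in $[1,H]$,*
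$$\inf\frac{\mathsf{OPT}}{\mathsf{CAW}}=1-\Big(1-\frac1n\Big)\Delta(H).$$
*For values in $\{0\}\cup[1,H]$, not all zero, the same formula holds with $\Delta_0(H)$.*

All our negative results for unconstrained buyers come from one construction.

**Definition 5** (Layered Instance). *Take a loopless digraph $G$ on $n$ unconstrained buyers, and numbers $0\le a_1<b_1<a_2<\dots<a_K<b_K$. For every buyer $i$ and layer $\ell$, create a type $(i,\ell)$ with supply $1/(b_\ell-a_\ell)$. Buyer $i$ values it at $b_\ell$. Every buyer $j$ with an arc $i\to j$ values it at $a_\ell$. All other buyers value it at $a_1$.*

With $C=\sum_\ell c(a_\ell,b_\ell)$, this instance has $\mathsf{CAW}=nC$. Let $\alpha(G)$ be the largest number of vertices that induce an acyclic subgraph of $G$.

**Lemma 4.** *A layered instance satisfies*
$$\alpha(G)\,C\le\mathsf{OPT}\le nC-(K-1)\big(n-\alpha(G)\big).$$

*Proof.* For the lower bound, order a largest acyclic set so that its arcs point forward. Sell to each member everything remaining that she values at $b_1$ or more. A member preceding $i$ values every type $(i,\ell)$ at $a_1$ and leaves it. So $i$ receives all these types, which are worth $C$ to her.

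For the upper bound, fix any deals. Call $(i,\ell)$ *served* if $i$ buys a positive amount of it. Each unserved type loses at least $1$ relative to the welfare. Let $A_\ell$ be the set of buyers $i$ for whom both $(i,\ell)$ and some $(i,\ell')$ with $\ell'<\ell$ are served. Each buyer has at most one lowest served layer, so at most $n+\sum_{\ell\ge2}|A_\ell|$ types are served.

Suppose that $i,j\in A_\ell$ and $i\to j$. Buyer $j$ buys a type that she values at some $b_{\ell'}<a_\ell$, so she exhausts $(i,\ell)$. Since $(i,\ell)$ is served, $i$ must precede $j$. Hence $A_\ell$ induces an acyclic subgraph. It follows that at least $nK-n-(K-1)\alpha(G)$ types are unserved. Revenue is at most the value allocated, which gives the bound. $\square$

*Proof of Theorem 2.* Consider a chain in $[1,H]$ with $K$ steps, and let $d_\ell=\ln(w_\ell/w_{\ell-1})$. Its cost is $\sum_\ell(1-e^{-d_\ell})^{-1}$, and $\sum_\ell d_\ell\le\ln H$. The function $(1-e^{-d})^{-1}=\sum_{j\ge0}e^{-jd}$ is convex and decreasing. Thus
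$$C\ge\frac K{1-H^{-1/K}},$$
and so $\delta(V)\le\Delta(H)$ whenever $V\subseteq[1,H]$.

Now allow zero. Prepending $0$ to a chain in $[1,H]$ changes its ratio from $(K-1)/C$ to $K/(C+1)$. This is an increase, since $C\ge K$. Together with the bound on $C$, it gives $\delta(V)\le\Delta_0(H)$. Theorem 1 now yields both lower bounds.

For the upper bounds, let $G$ be the complete digraph, so that $\alpha(G)=1$. Lemma 4 gives
$$\frac{\mathsf{OPT}}{\mathsf{CAW}}\le1-\Big(1-\frac1n\Big)\frac{K-1}C.\tag{2}$$
Choose $K$ attaining $\Delta(H)$. Let $a_\ell$ decrease to $H^{(\ell-1)/K}$ and $b_\ell$ increase to $H^{\ell/K}$, through rationals strictly between these two limits. Then $(K-1)/C\to\Delta(H)$.

If zero is allowed, do the same with $K$ attaining $\Delta_0(H)$, and add a bottom layer with values $0$ and $1$. This adds one to the number of layers and one to the cost, so the last fraction in (2) tends to $\Delta_0(H)$. $\square$

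### 4.3 Budgets and Downward-closed Constraints

**Theorem 3.** *Suppose that every $\mathcal P_i$ is downward closed. For arbitrary budgets and values, the expected revenue of Algorithm 2 is at least*
$$\frac{\ln\lambda}{\lambda+\ln\lambda+\ln H}\sum_{(i,k):\,v_i(k)\in[1,H]}v_i(k)\,x_i^*(k).$$
*When all values lie in $\{0\}\cup[1,H]$, the sum equals $\mathsf{CAW}$.*

*Proof.* Let $x_i$ be the bundle bought by $i$. It has the same size as a maximizer in step 3 and no smaller value, so it is also a maximizer. Let $u_i\ge0$ be the maximum in that step. By Lemma 1, the revenue is
$$\sum_iu_i+\sum_it_i|x_i|.\tag{3}$$
For $t>0$, let $R_k(t)$ be the fraction of type $k$ left after all buyers with shadow price above $t$ have been served. Let $R_k^{-i}(t)$ be the same fraction when buyer $i$ is deleted. It is independent of $t_i$. Write $\rho_{ik}(t)=\mathbb E[R_k^{-i}(t)]$.

We first bound $u_i$. Conditional on $t_i=t>0$, there are almost surely no ties with $i$, so she faces the supply $s_kR_k^{-i}(t)$ of type $k$. Consider the bundle
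$$y(k)=x_i^*(k)\,R_k^{-i}(t)\,\mathbf 1\{v_i(k)>t\}.$$
It is available, lies in $\mathcal P_i$ by downward closure, and has value at most $B_i$. Therefore
$$\mathbb E[u_i]\ge\sum_kx_i^*(k)\int_0^\infty\rho_{ik}(t)\,(v_i(k)-t)^+f(t)\,dt.\tag{4}$$

We next bound the shadow payments. If $t_i=0$, then $R_k(t)=R_k^{-i}(t)$ for all $t>0$. Hence $\mathbb E[1-R_k(t)]\ge\theta(1-\rho_{ik}(t))$ for every $i$. Since $s_k\ge\sum_ix_i^*(k)$,
$$\mathbb E\Big[\sum_it_i|x_i|\Big]=\sum_ks_k\int_0^\infty\mathbb E[1-R_k(t)]\,dt\ge\sum_{i,k}x_i^*(k)\int_0^\infty\theta\big(1-\rho_{ik}(t)\big)\,dt.\tag{5}$$

Sum (4) over $i$ and add (5). Because $\rho_{ik}(t)\in[0,1]$, the expected revenue is at least $\sum_{i,k}x_i^*(k)J(v_i(k))$, where
$$J(v)=\int_0^\infty\min\{(v-t)^+f(t),\,\theta\}\,dt\ge0.$$
Let $v\in[1,H]$. For $t<1/\lambda$, we have $(v-t)f(t)=\kappa\lambda(v-t)\ge\theta$. For $1/\lambda\le t\le v$, we have $(v-t)f(t)=\kappa(v/t-1)$, which is at least $\theta$ exactly when $t\le v/\lambda$. Thus
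$$J(v)=\frac{\theta v}\lambda+\kappa\int_{v/\lambda}^v\Big(\frac vt-1\Big)dt=\kappa v\ln\lambda.\qquad\square$$

**Corollary 1.** *Over instances with any number of buyers, arbitrary budgets, downward-closed convex constraints, and values in $\{0\}\cup[1,H]$, the infimum of $\mathsf{OPT}/\mathsf{CAW}$ is $(1+o(1))\ln\ln H/\ln H$ as $H\to\infty$. The same holds for unconstrained buyers with values in $[1,H]$.*

*Proof.* Let $L=\ln H$. For the lower bound, take $\lambda=L/\ln L$ in Theorem 3. For the upper bound, let $n\to\infty$ in Theorem 2. Taking $K=\lfloor L/\ln L\rfloor$ gives $1-\Delta(H)\le1/K+H^{-1/K}\le1/K+1/L$. $\square$

The bound on values can be replaced by a bound on the size of the inventory.

**Theorem 4.** *Over instances with $m$ impressions, any number of buyers, arbitrary values and budgets, and downward-closed convex constraints, the infimum of $\mathsf{OPT}/\mathsf{CAW}$ is $(1+o(1))\ln\ln m/\ln m$ as $m\to\infty$. The same holds for unconstrained buyers.*

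*Proof.* Let $Z=\mathsf{CAW}>0$ and $\varepsilon=1/\sqrt{\ln m}$. Call a pair $(i,k)$ *low* if $v_i(k)<\varepsilon Z/m$, and *high* if $v_i(k)>4Z$. Low pairs contribute at most $\varepsilon Z$ to the value of $x^*$.

Suppose that high pairs also contribute at most $\varepsilon Z$. Rescale values and budgets so that $\varepsilon Z/m$ becomes $1$, and apply Theorem 3 with $H=4m/\varepsilon$ and $\lambda=\ln H/\ln\ln H$. The pairs counted there contribute at least a $1-2\varepsilon$ fraction of $\mathsf{CAW}$. Since $\ln H=(1+o(1))\ln m$, the lower bound follows.

Otherwise, run steps 2 and 3 of Algorithm 2 with every shadow price equal to $2Z$. Revenue is at most $Z$, so (3) gives $\sum_i|x_i|\le1/2$. Each buyer therefore finds at least half of every impression available. She could take $x_i^*/2$ restricted to her high pairs, on which $v_i(k)-2Z\ge v_i(k)/2$. Hence revenue is at least $\sum_iu_i\ge\varepsilon Z/4$. For large $m$, this exceeds the required bound.

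For the upper bound, take an integer $M\ge3$ and the layers
$$a_\ell=2M^{\ell-1},\qquad b_\ell=a_\ell+M^\ell,\qquad\text{so that}\quad C=K(1+2/M).\tag{6}$$
Use the complete digraph with $n=M=K\lceil\ln K\rceil$. By (2), the ratio is at most $1/K+3/M=(1+o(1))/K$. Multiplying all supplies by $M^K$ gives at most $2M^K$ unit impressions. Choose the largest $K$ with $2M^K\le m$, so that $K=(1+o(1))\ln m/\ln\ln m$. Pad the instance with worthless impressions, which does not affect the proof of Lemma 4. $\square$

Finally, we show that downward closure cannot be omitted.

**Proposition 1.** *For every $H>1$, over instances with $n$ buyers, general convex constraints, and values in $[1,H]$, the infimum of $\mathsf{OPT}/\mathsf{CAW}$ is $1/n$.*

*Proof.* Selling the amount $|x_i^*|$ to the buyer with the largest $v_i\cdot x_i^*$ earns at least $\mathsf{CAW}/n$.

For the converse, take two types. Type 1 has supply $\sigma$ and value $H$ to everyone. Type 2 has supply $1$ and value $1$ to everyone. There are no budgets, and
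$$\mathcal P_i=\{x\ge0:\ x(2)\le1/n,\ \sigma x(2)\le x(1)\}.$$
Equal division is feasible, so $\mathsf{CAW}=1+\sigma H$. A buyer who takes any of type 2 must exhaust type 1, since otherwise she could profitably exchange some of type 2 for type 1. After that, nobody can buy type 2. Thus $\mathsf{OPT}\le1/n+\sigma H$. Now let $\sigma\to0$. $\square$

This instance has pure common values. The $1/3$ guarantee for additive correlation stated by Deng *et al.* [2019, Theorem 2] must therefore be read as excluding constraints of this kind, which depend on the common component and are not downward closed.

## 5 Hardness of Approximation

So far, the benchmark has been welfare. An algorithm might hope for a better ratio against $\mathsf{OPT}$, which is small on the instances of Theorem 2. We rule this out using two known results.

* Assuming the Unique Games Conjecture, for every $\gamma>0$ it is NP-hard to distinguish $n$-vertex digraphs with $\alpha(G)\ge(1-\gamma)n$ from those with $\alpha(G)\le\gamma n$ [Svensson, 2013, Theorem 1.1].
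* For every $\varepsilon>0$, it is NP-hard to approximate the independence number of an $n$-vertex graph within a factor $n^{1-\varepsilon}$ [Zuckerman, 2007].

A proof of the conjecture has recently been announced [OpenAI, 2026]. We keep it as an explicit assumption.

**Theorem 5.** *Consider unconstrained buyers, with $n$ part of the input, and fix $\varepsilon>0$.*

1. *Assume the Unique Games Conjecture and fix $H>1$. It is NP-hard to approximate $\mathsf{OPT}$ with ratio $1-\Delta(H)+\varepsilon$ for values in $[1,H]$, or with ratio $1-\Delta_0(H)+\varepsilon$ for values in $\{0\}\cup[1,H]$. This holds even with $O(n)$ impressions.*
2. *For unrestricted values and supplies written in binary, it is NP-hard to approximate $\mathsf{OPT}$ within a factor $n^{1-\varepsilon}$.*

*Proof.* For part 1, fix a small $\gamma>0$. As in the proof of Theorem 2, choose rational layers in $[1,H]$ with $(K-1)/C\ge\Delta(H)-\gamma$. These layers do not depend on the input digraph $G$. After scaling the supplies by a constant, the layered instance of $G$ therefore has $O(n)$ unit impressions. By Lemma 4,
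$$\begin{aligned}
\alpha(G)\ge(1-\gamma)n&\ \Longrightarrow\ \mathsf{OPT}\ge(1-\gamma)\,nC,\\
\alpha(G)\le\gamma n&\ \Longrightarrow\ \mathsf{OPT}\le(1-\Delta(H)+2\gamma)\,nC.
\end{aligned}$$
For small enough $\gamma$, a ratio of $1-\Delta(H)+\varepsilon$ distinguishes these cases. The argument for $\Delta_0$ is the same, using the layers that include zero.

For part 2, replace each edge of an undirected graph on $n\ge2$ vertices by two opposite arcs. Then $\alpha(G)$ is its independence number. Use the layers (6) with $K=n$ and $M=n^2$, which have polynomial bit length. Here $C=n+2/n$, so Lemma 4 gives
$$n\,\alpha(G)\le\mathsf{OPT}\le n+2+(n-1)\alpha(G)\le3n\,\alpha(G).$$
Approximating $\mathsf{OPT}$ within $n^{1-\varepsilon}$ would thus approximate $\alpha(G)$ within $3n^{1-\varepsilon}$, which is at most $n^{1-\varepsilon/2}$ for large $n$. $\square$

Theorem 1 achieves the ratios $1-\Delta(H)$ and $1-\Delta_0(H)$. It also always achieves $1/n$, since $\delta(V)<1$. Both parts of Theorem 5 are therefore tight up to $\varepsilon$.

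## 6 Conclusions

We determined the fraction of welfare that preferred deals can guarantee from unconstrained, arbitrarily correlated buyers, for every number of buyers and every range of values. Under the Unique Games Conjecture, its large-$n$ limit is also the best approximation ratio achievable efficiently, unless P = NP. With budgets and downward-closed convex constraints, we determined the ratio to first order. Its exact value for a fixed range remains open, even with budgets alone. Our results are all worst-case, and it would also be useful to compare descending thresholds with the greedy algorithms of earlier work on exchange data.
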